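\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\proj}{\mathrm{P}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[A sharp lower bound for Chevet's functional]{A sharp lower bound for Chevet's functional in L\"owner position in high dimension.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chevet's functional is the second moment of a Gaussian maximum whose linear part has been removed. Gu\'edon and Souli extended it to soft maxima. We show that, for $n$ larger than an absolute constant and at every temperature, the regular simplex is its only minimizer among finite families of unit vectors of $\R^n$ satisfying John's conditions. For $p\ge1$ and $n\ge n_0(p)$, we also extend the mean width theorems of Barthe and Schmuckenschl\"ager to the $p$-th moment of the support function. It follows that in high dimension the simplex has the least second intrinsic volume among convex bodies in L\"owner position.
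\end{abstract}

\maketitle

\section{Introduction}
The expected maximum of a centered Gaussian random vector increases with the distances between its coordinates. The second moment of the maximum does not, but Chevet \cite{Chevet} showed that monotonicity is restored once the linear part of the maximum is removed. Gu\'edon and Souli \cite{GS} extended her theorem to soft maxima. They conjectured that the regular simplex maximizes the resulting functionals among families of $n+1$ unit vectors, and proved this for a class of block diagonal covariance matrices.

In this article, we ask how small these functionals can be. We allow any number of unit vectors and impose John's conditions, which say that their convex hull is in L\"owner position. We prove that in high dimension the regular simplex is then the \emph{minimizer}. In the second part, we treat all moments of order $p\ge 1$ of the support function, in the L\"owner and John positions, when the dimension is large in terms of $p$.

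\subsection{Notations}
Throughout, $n\ge2$ and $N=n+1$. We denote by $G$ a standard Gaussian random vector in $\R^n$, and by $g$ an independent standard Gaussian variable, with density $\varphi$ and distribution function $\Phi$. For a centered Gaussian random vector $X$, let $H_X$ be the span of its coordinates in $\mathrm L^2$, and let $\proj_{H_X^\perp}$ be the orthogonal projection onto $H_X^\perp$. For $\beta>0$, the functional of \cite{GS} is
\[
\CC_\beta(X)=\E\left[\Big(\proj_{H_X^\perp}(f_\beta(X))+\frac1\beta\Big)^2\right],
\qquad f_\beta(x)=\frac1\beta\log\sum_i\e^{\beta x_i}.
\]
Chevet's functional is the case $\beta=\infty$, where $f_\infty=\max$.

For a convex body $K\subset\R^n$, we write $h_K$ for its support function, $\|\cdot\|_K$ for its gauge, $K^o$ for its polar and $s(K)=\E[h_K(G)G]\in K$ for its Steiner point. We set
\[
\CC(K)=\E\big[h_{K-s(K)}(G)^2\big]=\E\big[h_K(G)^2\big]-|s(K)|^2 .
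\]
If $K=\conv(u_1,\dots,u_m)$ and $X_i=\langle G,u_i\rangle$, then $\CC(K)=\CC_\infty(X)$. We denote by $\Delta_n$ a regular simplex inscribed in the unit sphere, and by $S$ the Gaussian random vector of $\R^{N}$ associated in this way with its vertices.

A \emph{John system} is a finite family of distinct unit vectors $u_1,\dots,u_m$ of $\R^n$, with weights $c_i>0$ such that
\begin{equation}\label{eq:john}
\sum_{i=1}^m c_iu_i=0\qquad\text{and}\qquad\sum_{i=1}^m c_i\,u_i\otimes u_i=\frac Nn\,\Id .
\end{equation}
Then $\sum c_i=N$, and $L=\conv(u_1,\dots,u_m)$ satisfies $B_2^n\subset nL$. A body $K$ is in L\"owner (resp.\ John) position if $B_2^n$ is the ellipsoid of least volume containing it (resp.\ of largest volume contained in it). By John's theorem \cite{John}, there is then a John system with $L\subset K$ (resp.\ $K\subset L^o$).

\subsection{Main results and organization of the paper}
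Among $n+1$ unit vectors, the regular simplex has the largest mean width, and even the stochastically largest Gaussian maximum. This was recently proved by Mulgund \cite{Mulgund1,Mulgund2}. When the number of vectors is free and the position is prescribed, the classical result is the following.

\begin{theorem}\cite{Schmuck,Barthe}\label{thm:known}
If $K$ is in L\"owner position, then $\E h_K(G)\ge\E h_{\Delta_n}(G)$. If $K$ is in John position, then $\E h_K(G)\le\E h_{n\Delta_n}(G)$.
\end{theorem}

For symmetric bodies, where the extremizers are the cross-polytope and the cube, the distribution functions can be compared \cite{SS,Barthe}, and all moments follow. Without symmetry, the proofs go through Ball's lifting to $\R^{n+1}$ \cite{Ball}. In L\"owner position, they compare the distribution functions of $h_K(G)+g/\sqrt n$. This variable takes negative values, so its square is out of reach of the comparison. For Chevet's functional there is a second difficulty: the term $-|s(K)|^2$ vanishes for the simplex and favours its competitors. Our first result overcomes both in high dimension.

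\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, let $u_1,\dots,u_m$ be a John system in $\R^n$, and let $X_i=\langle G,u_i\rangle$. Then, for all $\beta\in(0,\infty]$,
\[
\CC_\beta(X)\ge\CC_\beta(S),
\]
with equality only if the $u_i$ are the vertices of a regular simplex.
\end{theorem}

Neither condition in \eqref{eq:john} can be dropped. For $\beta=\infty$, a pair of opposite vectors and an orthonormal basis of $\R^n$ both give a smaller value than $\Delta_n$.

Our second result deals with the other moments. In L\"owner position, it allows any point of the body as the origin.

\begin{theorem}\label{thm:moments}
For every $p\ge1$ there is $n_0(p)$ such that the following holds for $n\ge n_0(p)$ and every convex body $K\subset\R^n$.
\begin{enumerate}[(a)]
\item If $K$ is in L\"owner position, then $\E\big[h_{K-z}(G)^p\big]\ge\E\big[h_{\Delta_n}(G)^p\big]$ for all $z\in K$.
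\item If $K$ is in John position, then $\E\big[h_{K}(G)^p\big]\le\E\big[h_{n\Delta_n}(G)^p\big]$.
\end{enumerate}
In both cases, equality implies that $K$ is a regular simplex.
\end{theorem}

The range of $p$ in (a) is optimal. Indeed, for $0<p<1$ the function $z\mapsto\E[h_{\Delta_n-z}(G)^p]$ is strictly concave on $\Delta_n$ and is maximal at the origin.

Gu\'edon and Souli leave open the geometric meaning of their problem. For $\beta=\infty$, a classical formula recalled in Section \ref{sub:appl} provides one. If $K$ is a polytope with vertices $x_i$ and normalized exterior angles $\theta_i$, then
\begin{equation}\label{eq:meaning}
\CC(K)=\frac1\pi V_2(K)+\sum_i\theta_i\,|x_i-s(K)|^2,
\end{equation}
where $V_k$ is the $k$-th intrinsic volume. In L\"owner position, the simplex minimizes $V_1$ by Theorem \ref{thm:known} and $V_n$ by \cite{BartheRBL}. We know of no earlier result of this kind for $1<k<n$.

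\begin{corollary}\label{cor}
There is an absolute constant $\lambda_0$ such that the following holds.
\begin{enumerate}[(a)]
\item For $n\ge n_0(2)$, regular simplices are the only minimizers of $V_2$ in L\"owner position.
\item Assume that $n\ge n_0(2)$ and $\lambda\ge0$, or that $n\ge2$ and $\lambda\ge\lambda_0$. Then regular simplices are the only minimizers of $\E[(h_{K-s(K)}(G)+\lambda)^2]$ in L\"owner position, and its only maximizers in John position.
\end{enumerate}
\end{corollary}

We have not computed $n_0$, $n_0(p)$ or $\lambda_0$. We expect both theorems to hold in every dimension, but our argument does not show this.

The proofs use a quantity $\kappa$ which vanishes only for the simplex. If $\kappa$ is below a negative power of $n$, the system nearly contains a regular simplex and one more point, and this point gains more than the approximation loses. Otherwise, the Brascamp-Lieb inequality has a remainder of polynomial size. It absorbs the contribution of the lower tail, which is exponentially small. The linear part is controlled by applying the same inequality to translates of the Gaussian measure. These tools are developed in Section \ref{sec:tools}, and the two theorems are proved in Sections \ref{sec:main} and \ref{sec:moments}. Stability for the first moment has been studied by B\"or\"oczky, Fodor and Hug \cite{BFH} and, with a linear rate, by Paatur \cite{Paatur}. We prove directly the estimates of this type that we need.

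\section{The distance to the simplex via an interpolation formula}\label{sec:tools}

The letters $c,C,B$ denote positive constants which may change from line to line. They are absolute, except in Section \ref{sec:moments} where they depend on $p$. Since $N\ge3$, constant factors may be absorbed in $N^{\pm B}$. We set $\tau_N=\sqrt{2\log N}$. The bound $1-\Phi(t)\le\frac12\e^{-t^2/2}$, valid for $t\ge0$, gives $\Phi(\tau_N)^N\ge1/2$.

\subsection{The lifting.}
Fix a John system and identify $\R^n$ with $\R^n\times\{0\}\subset\R^N$. Following \cite{Ball}, let
\[
v_i=\Big(\sqrt{n/N}\,u_i,\,1/\sqrt N\Big),\qquad \one=(0,\sqrt N),\qquad Z=(G,g),
\]
and $Y_i=\langle Z,v_i\rangle$. The $v_i$ are unit vectors, and
\[
\sum_i c_i\,v_i\otimes v_i=\Id,\qquad\sum_i c_iv_i=\one,\qquad\langle v_i,\one\rangle=1.
\]
Put $\rho_{ij}=\langle v_i,v_j\rangle$. Since $\sum_jc_j\rho_{ij}^2=1$, we have
\begin{equation}\label{eq:kappa}
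\kappa:=\sum_{i,j}c_ic_j\rho_{ij}^2(1-\rho_{ij})=N-\sum_{i,j}c_ic_j\rho_{ij}^3\le2\sum_ic_i(1-c_i).
\end{equation}
The number $\kappa$ is non-negative. It vanishes exactly when the $v_i$ are orthonormal, that is, when $L$ is a regular simplex. For $x\in\R^N$, define
\[
M(x)=\max_i\langle x,v_i\rangle,\qquad M^*(x)=\min\{\tau:\ \tau\one-x\in\cone(v_1,\dots,v_m)\}.
\]
Then $M(Z)=F+g/\sqrt N$ and $M^*(Z)=F^*+g/\sqrt N$, where
\begin{equation}\label{eq:F}
F=\sqrt{n/N}\;h_L(G),\qquad F^*=\|-G\|_L/\sqrt{nN}.
\end{equation}
These identities hold for any finite family of unit vectors whose convex hull has $0$ in its interior. For a John system, $F$ and $F^*$ lie in $[0,|G|]$.

An orthonormal basis $(e_k)$ of $\R^N$ is called \emph{adapted} if $\sum e_k=\one$. Adapted bases are the liftings of inscribed regular simplices. Given one, we write $Z_k=\langle Z,e_k\rangle$, and $f_\beta(Z)$ refers to these coordinates. For such a basis, $M(Z)$ and $M^*(Z)$ are both equal to $M_0=\max_kZ_k$, while $F$ and $F^*$ are both equal to $F_0=M_0-g/\sqrt N$. Since $F_0\ge|G|/N$, we have $\Pb(F_0\le t)\le Nt$. Hence, for every event $E$ and $q\ge0$,
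\begin{equation}\label{eq:weight}
\E[F_0^q\,\ind_E]\ge\frac{\Pb(E)}2\Big(\frac{\Pb(E)}{2N}\Big)^q .
\end{equation}

\subsection{The interpolation path formula.}
The quadratic form
\[
Q(b)=\sum_ic_ib_i^2-\Big|\sum_ic_ib_iv_i\Big|^2,\qquad b\in\R^m,
\]
is non-negative by the Cauchy-Schwarz inequality. For $\psi:\R\to\R$ of polynomial growth, we write $\psi(Y)=(\psi(Y_i))_i$ and $\widehat\psi=\E[\psi(g)(g^2-1)]$.

\begin{lemma}\label{lem:Q}
For every positive random variable $U$,
\[
\E\big[U\,Q(\psi(Y))\big]\ge\frac{\widehat\psi^{\,2}\,\kappa}{18\,\|U^{-1}\|_2}.
\]
\end{lemma}
\begin{proof}
Let $\chi(t)=t^2-1$. We have $\E[\psi(Y_i)\chi(Y_j)]=\rho_{ij}^2\widehat\psi$. By \eqref{eq:kappa}, the bilinear form of $Q$ therefore satisfies $\E\, Q(\psi(Y),\chi(Y))=\widehat\psi\kappa$. In particular $\E\, Q(\chi(Y))=2\kappa$. The variable $Q(\chi(Y))$ is a sum of squares of elements of the second Gaussian chaos, for which $\|\cdot\|_4\le3\|\cdot\|_2$ by hypercontractivity. Thus $\|Q(\chi(Y))\|_2\le18\kappa$, and by Cauchy-Schwarz,
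\[
\widehat\psi^{\,2}\kappa^2\le\E\big[UQ(\psi(Y))\big]\,\E\big[U^{-1}Q(\chi(Y))\big]\le18\kappa\,\|U^{-1}\|_2\,\E\big[UQ(\psi(Y))\big].\qedhere
\]
\end{proof}

The inequalities \eqref{eq:BL} below are those behind Theorem \ref{thm:known}. We follow the heat flow proof of Carlen, Lieb and Loss \cite{CLL} and the transport proof of Barthe \cite{BartheRBL}, keeping track of the remainders.

\begin{proposition}\label{prop:far}
For all $\tau\in\R$ and $y\in\R^n$,
\begin{equation}\label{eq:BL}
\Pb(M(Z+y)\le\tau)\le\Phi(\tau)^N\le\Pb(M^*(Z)\le\tau).
\end{equation}
Moreover,
\begin{equation}\label{eq:gap}
\E M(Z)-\E M_0\ge\kappa N^{-B}\qquad\text{and}\qquad\E M_0-\E M^*(Z)\ge\kappa N^{-B}.
\end{equation}
\end{proposition}
\begin{proof}
To obtain \eqref{eq:gap}, it is enough to show that for $y=0$ and $\tau$ in $J=[\tau_N+2,\tau_N+3]$, both gaps in \eqref{eq:BL} are at least $\kappa N^{-B}$. We use the function $r=\varphi/\Phi$. It satisfies $-1<r'<0$ and $r''>0$ on $\R$, see \cite{Sampford}. Since $r''(t)=r(t)[(t+r(t))(t+2r(t))-1]$, we also have $r''\ge3\varphi$ on $[2,\infty)$.

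For $0\le s<1$, let
\[
\ell_s(t)=\log\Phi\Big(\frac{\tau-t}{\sqrt{1-s}}\Big),\qquad U_s(x)=\exp\Big(\sum_ic_i\,\ell_s(\langle x,v_i\rangle)\Big).
\]
From $\partial_s\ell_s+\frac12(\ell_s''+(\ell_s')^2)=0$, we get
\begin{equation}\label{eq:heat}
\Big(\partial_s+\frac12\Delta\Big)U_s(x)=-\frac12\,U_s(x)\,Q\big((\ell_s'(\langle x,v_i\rangle))_i\big).
\end{equation}
Hence $s\mapsto\E\, U_s(y+\sqrt sZ)$ is non-increasing. Its limit at $s=1$ is $\Pb(M(Z+y)\le\tau)$. Its value at $s=0$ is $\prod\Phi(\tau-\langle y,v_i\rangle)^{c_i}$. This is at most $\Phi(\tau)^N$, because $\log\Phi$ is concave and $\sum c_i\langle y,v_i\rangle=0$. The first inequality of \eqref{eq:BL} follows.

Now let $y=0$, $\tau\in J$ and $s\le1/(10N)$. Put $a=\tau/\sqrt{1-s}$ and $\sigma^2=s/(1-s)\le1/(9N)$. We sum the inequality
\[
-\log\Phi(a-t)\le-\log\Phi(a)+r(a)t+t^2/2
\]
at the points $t=\sigma Y_i$, with the weights $c_i$. As $r(a)\le1$ and $\Phi(a)^N\ge1/2$, this gives
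\[
U_s(\sqrt sZ)^{-1}\le2\exp\Big(\frac{|g|}3+\frac{|Z|^2}{18N}\Big),
\]
whose $\mathrm L^2$ norm is at most $C$. The function $\psi(t)=\ell_s'(\sqrt s\,t)=-r(a-\sigma t)/\sqrt{1-s}$ satisfies
\[
|\widehat\psi|=|\E\psi''(g)|\ge s\,\E\, r''(a-\sigma g)\ge s\,\varphi(2\tau)\ge sN^{-B},
\]
since $2\le a-\sigma g\le2\tau$ when $|g|\le1$. We integrate \eqref{eq:heat} over $s\in[0,1/(10N)]$ and apply Lemma \ref{lem:Q}. The first gap is then at least $\kappa N^{-B}$.

We turn to $M^*$. For $\tau\in\R$, let $T(t)=\Phi^{-1}(\Phi(\tau)\Phi(t))$. Then $T(t)<\min(t,\tau)$ and $\varphi(T)T'=\Phi(\tau)\varphi$. The map $\Theta(x)=\sum c_iT(\langle x,v_i\rangle)v_i$ is the gradient of a strictly convex function, hence is injective. It takes its values in $\{M^*\le\tau\}$. We change variables and use the Ball-Barthe inequality $\det(\sum c_it_i\,v_i\otimes v_i)\ge\prod t_i^{c_i}$, valid for $t_i>0$ \cite{BartheRBL}. This gives
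\[
\Pb(M^*(Z)\le\tau)\ge\int_{\R^N}\frac{\e^{-|\Theta|^2/2}}{(2\pi)^{N/2}}\det(D\Theta)\,\dd x\ge\Phi(\tau)^N\,\E\,\e^{Q(T(Y))/2}.
\]
By Lemma \ref{lem:Q}, the right-hand side is at least $\Phi(\tau)^N(1+\widehat T^{\,2}\kappa/36)$. It remains to bound $|\widehat T|$ from below for $\tau\in J$.

The function $t/r(t)$ is increasing, since its derivative is $\E[(t-g)_+^2]/\varphi(t)$. We have $T'=r(t)/r(T)\in(0,1)$ and
\[
\frac{T''}{T'}=r(t)\Big(\frac T{r(T)}-\frac t{r(t)}\Big)\le0 .
\]
For $\tau\in J$, we have $T'(0)\ge\Phi(\tau)$. Also $0\le T(\tau+1)\le\tau$, so that $T'(\tau+1)\le\varphi(\tau+1)/\varphi(\tau)\le\e^{-2}$. Therefore
\[
|\widehat T|=\E|T''(g)|\ge\varphi(\tau+1)\big(T'(0)-T'(\tau+1)\big)\ge N^{-B}.\qedhere
\]
\end{proof}

\subsection{Systems close to the simplex.}
In the next statement, the error made in approximating a simplex is of order $\delta$, whereas the additional vector $v$ has an effect of order $\sqrt\delta$.

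\begin{proposition}\label{prop:near}
Assume that $0<\kappa\le10^{-3}/N$. There exist numbers $0<\delta\le12\kappa$ and $\omega\ge\sqrt\delta\,N^{-B}$, an adapted basis $(e_k)$, a partition $I_1,\dots,I_N$ of $\{1,\dots,m\}$ and a vector $v=v_{j_0}$ with the following properties, where $\mu_k=\sum_{j\in I_k}c_j$ and $a_k=\mu_k^{-1}\sum_{j\in I_k}c_jv_j$.
\begin{enumerate}[(a)]
\item For all $k$, $|a_k-e_k|\le3\delta$.
\item If $j_0\in I_k$, then $c_{j_0}\le\mu_k/2$.
\item Each of the following events has probability at least $N^{-B}$:
\begin{align*}
E_+&=\{\langle Z,v\rangle\ge M_0+\omega\},\\
E_-&=\{(M_0-\omega)\one-Z\in\cone(e_1,\dots,e_N,v)\}.
\end{align*}
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{The partition.} Choose a random set $I$ of $N$ indices with probability $\det((\sqrt{c_i}\,v_i)_{i\in I})^2$. By the Cauchy-Binet formula, this is a probability distribution for which $\Pb(i\in I)=c_i$ and $\Pb(i,j\in I)=c_ic_j(1-\rho_{ij}^2)$ when $i\ne j$, see \cite{Lyons}. Taking expectations, we find a set $I$ such that
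\[
\sum_{i\in I}\sum_{j=1}^mc_j\rho_{ij}^2(1-\rho_{ij})+\sum_{i,j\in I,\ i\ne j}\rho_{ij}^2\le3\kappa .
\]
Call its vectors $w_1,\dots,w_N$. Their Gram matrix is at least $\Id/2$. Hence $\sum_k\langle v_j,w_k\rangle^2\ge1/2$ for all $j$, and $|w_k-w_l|\ge1$ for $k\neq l$. Let $w_{k(j)}$ be a nearest one to $v_j$, and let $I_k=\{j:k(j)=k\}$, which is not empty. Since $1-\langle v_j,w_k\rangle\ge\frac12|v_j-w_{k(j)}|^2$ for all $k$, we get $\sum_jc_j|v_j-w_{k(j)}|^2\le12\kappa$. Set
\[
\Sigma=\sum_jc_j\,(v_j-a_{k(j)})\otimes(v_j-a_{k(j)}),\qquad\delta=\operatorname{tr}\Sigma .
\]
Then
\begin{equation}\label{eq:cluster}
\delta+\sum_k\mu_k|a_k-w_k|^2\le12\kappa .
\end{equation}

\emph{The basis.} The $N$ vectors $b_k=\sqrt{\mu_k}\,a_k$ satisfy $\sum b_k\otimes b_k=\Id-\Sigma$. Hence the vectors $e_k'=(\Id-\Sigma)^{-1/2}b_k$ form an orthonormal basis, with $|b_k-e_k'|\le\delta$ and $1-\delta\le|b_k|^2\le1$. As the $v_j$ are unit vectors, $0\le\mu_k-|b_k|^2\le\delta$. It follows that $|\mu_k-1|\le\delta$ and $|a_k-b_k|\le\delta$.

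Since $\Sigma\one=0$, we have $\langle e_k',\one\rangle=\sqrt{\mu_k}$. The vectors $\sum e_k'$ and $\one$ thus have norm $\sqrt N$ and are at distance at most $\delta\sqrt N$. Some rotation $O$ with $\|O-\Id\|\le\delta$ sends the first to the second. The basis $e_k=Oe_k'$ is adapted and satisfies (a). If $\delta$ were zero, the $v_j$ would be orthonormal, so $\delta>0$.

\emph{The additional vector.} Let $j_0$ maximize $|v_j-a_{k(j)}|$, and write $k=k(j_0)$. Then $|v-a_k|\ge\sqrt{\delta/N}$. From $\sum_{j\in I_k}c_j(v_j-a_k)=0$ we get $c_{j_0}\le\mu_k-c_{j_0}$, which is (b). Since $\delta\le1/(36N)$, (a) gives $|v-e_k|\ge\frac12\sqrt{\delta/N}$. The same bound holds for $e_l$ with $l\ne k$. Indeed, $|v-w_l|\ge\frac12|w_k-w_l|\ge\frac12$, while $|w_l-e_l|\le\frac1{10}$ by \eqref{eq:cluster} and (a).

Let $x_1,\dots,x_N$ be the coordinates of $v$ in the basis, relabelled so that $x_1$ is the largest and $x_N$ the smallest. We have $\sum x_k=\sum x_k^2=1$, $x_1\ge1/N$ and $1-x_1\ge\delta/(8N)$. Thus
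\[
\sum_{k\ge2}(|x_k|-x_k)\ge\sqrt{1-x_1^2}-(1-x_1)\ge x_1\sqrt{1-x_1},
\]
and $\omega:=-x_N$ satisfies $\sqrt\delta/(6N^{5/2})\le\omega\le1$.

\emph{The events.} The variable $\eta=\langle Z,v\rangle$ is independent of $Z'=Z-\eta v$, and $\eta-Z_k=\eta(1-x_k)-Z_k'$. As $x_k\le3/4$ for $k\ge2$, the event $E_+$ occurs as soon as
\[
\eta\ge4(\tau_N+3),\qquad\max_kZ_k'\le\tau_N+2,\qquad Z_1'\le-\omega .
\]
The variance of $Z_1'$ is $1-x_1^2\ge\omega^2$. The last two conditions therefore hold together with probability at least $\Phi(-1)-\frac12\e^{-2}>0$. Hence $\Pb(E_+)\ge N^{-B}$.

Finally, suppose that $Z_N\ge\tau_N+2$ and $Z_k\le\tau_N$ for $k<N$. Then all the coordinates of $(M_0-\omega)\one-Z-v$ are non-negative. Hence $\Pb(E_-)\ge N^{-B}$.
\end{proof}

\subsection{An estimate of the projection.}
The translations allowed in \eqref{eq:BL} will control the linear part, through the following form of Landau's inequality.

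\begin{lemma}\label{lem:landau}
Let $f:\R^N\to\R$ be locally Lipschitz, with a gradient of polynomial growth. Let $a\in\R$ and $\Lambda>0$. Assume that for all $y\in B_2^n$,
\[
\E f(Z+y)\ge a\qquad\text{and}\qquad\E|\nabla f(Z+y)|^2\le\Lambda^2 .
\]
Then $|\E[f(Z)G]|^2\le2\Lambda\,(\E f(Z)-a)$.
\end{lemma}
\begin{proof}
Let $W(y)=\E f(Z+y)$ for $y\in\R^n$. By Gaussian integration by parts, $\nabla W(0)=\E[f(Z)G]$, and this vector has norm at most $\Lambda$. For a unit vector $u\in\R^n$ and $y\in B_2^n$, we also have $\partial^2_{uu}W(y)=\E[\partial_uf(Z+y)\langle G,u\rangle]\le\Lambda$. At $y=-\nabla W(0)/\Lambda$, Taylor's formula gives $a\le W(y)\le W(0)-|\nabla W(0)|^2/(2\Lambda)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
We have $\CC_\beta(tX)=t^2\CC_{t\beta}(X)$ for $t>0$. Moreover, $\CC_\beta(X)$ does not change when the same multiple of $g$ is added to all the coordinates. It is therefore enough to prove that $\CC_\beta(Y)>\CC_\beta(Z)$ whenever $\kappa>0$. Both $H_Y$ and $H_Z$ consist of all the linear functionals of $Z$.

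We take $\beta<\infty$ and set $b=1+1/\beta$. Our lower bounds for the difference stay away from zero as $\beta\to\infty$, so they also settle the case $\beta=\infty$.

\subsection{Small values of $\kappa$.}
Assume that Proposition \ref{prop:near} applies. By (b), Jensen's inequality in each $I_k$, and (a),
\[
\sum_j\e^{\beta Y_j}\ge\sum_k\e^{\beta\langle Z,a_k\rangle}+\frac12\e^{\beta\langle Z,v\rangle}
\ge\e^{-3\beta\delta|Z|}\Big(1+\frac{\e^{\beta\omega}}{2N}\ind_{E_+}\Big)\sum_k\e^{\beta Z_k}.
\]
By convexity, $\log(1+\e^t/(2N))\ge t/(2N+1)$. Hence
\[
f_\beta(Y)-f_\beta(Z)\ge\frac{\omega}{2N+1}\ind_{E_+}-3\delta|Z| .
\]
The variable
\[
\Xi=\proj_{H_Z^\perp}(f_\beta(Z))+\frac1\beta=f_\beta(Z)-\frac g{\sqrt N}+\frac1\beta
\]
is orthogonal to $H_Z$, and $F_0+1/\beta\le\Xi\le F_0+(1+\log N)/\beta$. Using $x^2-y^2\ge2y(x-y)$, then \eqref{eq:weight} and (c), we obtain
\[
\CC_\beta(Y)-\CC_\beta(Z)\ge2\,\E\big[\Xi\,(f_\beta(Y)-f_\beta(Z))\big]\ge b\,\big(\sqrt\delta\,N^{-B}-\delta N^{B}\big).
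\]
Recall that $0<\delta\le12\kappa$. There is thus an absolute constant $A_0$ such that the difference is positive when $0<\kappa\le N^{-A_0}$, in every dimension.

\subsection{Large values of $\kappa$.}
Assume now that $\kappa\ge N^{-A_0}$. Let $\xi$ be an independent Gumbel variable, so that $\Pb(\xi\le t)=\exp(-\e^{-t})$ and $\E\xi<1$. For every vector $x$,
\[
\Pb\big(f_\beta(x)+\xi/\beta\le\tau\big)=\prod_i\exp\big(-\e^{\beta(x_i-\tau)}\big).
\]
Let $\Gamma$ be the distribution function of $g+\xi/\beta$, which is log-concave. Then $f_\beta(Z)+\xi/\beta$ has distribution function $\Gamma^N$.

The geometric Brascamp-Lieb inequality \cite{Ball} states that $\E\prod\psi_i(Y_i)^{c_i}\le\prod(\E\psi_i(g))^{c_i}$ for non-negative functions $\psi_i$. Let $y\in\R^n$ and $Y^y_i=\langle Z+y,v_i\rangle$. We choose $\psi_i(t)=\exp(-c_i^{-1}\e^{\beta(t+\langle y,v_i\rangle-\tau)})$ and get
\begin{equation}\label{eq:soft}
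\begin{split}
\Pb\Big(f_\beta(Y^y)+\frac\xi\beta\le\tau\Big)&\le\prod_i\Gamma\Big(\tau-\langle y,v_i\rangle+\frac{\log c_i}\beta\Big)^{c_i}\\
&\le\Gamma\Big(\tau-\frac\kappa{2N\beta}\Big)^N.
\end{split}
\end{equation}
The last step uses the concavity of $\log\Gamma$ and the bound $-\sum c_i\log c_i\ge\sum c_i(1-c_i)\ge\kappa/2$, which comes from \eqref{eq:kappa}.

In particular, $\epsilon(\tau)=\Gamma(\tau)^N-\Pb(f_\beta(Y)+\xi/\beta\le\tau)$ is non-negative. Its integral is $D=\E f_\beta(Y)-\E f_\beta(Z)$. By \eqref{eq:soft} and \eqref{eq:gap} respectively,
\[
D\ge\frac\kappa{2N\beta}\qquad\text{and}\qquad D\ge\kappa N^{-B}-\frac{\log N}\beta .
\]
The first inequality gives $1/\beta\le N^BD$, and the second then gives $1\le N^BD$. Hence $D\ge bN^{-B}$.

We apply Lemma \ref{lem:landau} to the $1$-Lipschitz function $x\mapsto f_\beta((\langle x,v_i\rangle)_i)$. By \eqref{eq:soft}, we may take $a=\E f_\beta(Z)$, so that $|\E[f_\beta(Y)G]|^2\le2D$. Since $\E[f_\beta(Y)g]=1/\sqrt N$, we have
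\[
\CC_\beta(Y)=\E\big[(f_\beta(Y)+1/\beta)^2\big]-|\E[f_\beta(Y)G]|^2-1/N .
\]
The same formula holds for $Z$, and there the middle term vanishes by symmetry. Consequently,
\[
\CC_\beta(Y)-\CC_\beta(Z)\ge2\int\Big(\tau+\frac{1-\E\xi}\beta\Big)\epsilon(\tau)\,\dd\tau-2D\ge2\int(\tau-1)\,\epsilon(\tau)\,\dd\tau .
\]
Let $\tau_0=1+b$. Then $\Gamma(\tau_0)\le\theta:=1-\Pb(g>2)\Pb(\xi>1)$, and $\theta<1$ is an absolute constant. Since $0\le\epsilon\le\Gamma^N$, we conclude that
\begin{align*}
\CC_\beta(Y)-\CC_\beta(Z)&\ge2bD-2\theta^{N-1}\int_{-\infty}^{\tau_0}(\tau_0-\tau)\,\Gamma(\tau)\,\dd\tau\\
&=2bD-\theta^{N-1}\,\E\big[(\tau_0-g-\xi/\beta)_+^2\big]\\
&\ge b^2\big(N^{-B}-C\theta^{N-1}\big).
\end{align*}
This is positive when $N$ exceeds an absolute constant.\qed

\section{Proof of Theorem \ref{thm:moments}}\label{sec:moments}
Fix $p\ge1$. We shall prove that, if $n\ge n_0(p)$ and $\kappa>0$, then for all $z\in B_2^n$,
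\begin{equation}\label{eq:goal}
\E\big[(F-\langle z,G\rangle)_+^p\big]>\E\big[F_0^p\big]>\E\big[(F^*)^p\big].
\end{equation}
We first note that $\E[F_0^{p-1}G]=0$ by symmetry. By convexity, for every random variable $F'\ge F_0$ and every $z\in\R^n$,
\begin{equation}\label{eq:tangent}
\E\big[(F'-\langle z,G\rangle)_+^p\big]\ge\E\big[F_0^p\big]+p\,\E\big[F_0^{p-1}(F'-F_0)\big].
\end{equation}
Let us deduce the theorem from \eqref{eq:goal}. We have $h_K\ge h_L$ in case (a), and $h_K\le\|\cdot\|_L$ in case (b). If $\kappa>0$, then \eqref{eq:F} and \eqref{eq:goal} give strict inequalities. If $\kappa=0$, then $L$ is a regular simplex, (a) follows from \eqref{eq:tangent}, and (b) is immediate. Equality then forces $K=L$, resp.\ $K=L^o$.

\subsection{Small values of $\kappa$.}\label{sub:small}
Assume that Proposition \ref{prop:near} applies. The vectors $e_1,\dots,e_N,v$ are the liftings of $N+1$ unit vectors of $\R^n$. Let $L_1$ be the convex hull of these unit vectors, and let $F_1,F_1^*$ be the associated variables \eqref{eq:F}. By the definition of $E_\pm$,
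\[
F_1\ge F_0+\omega\ind_{E_+}\qquad\text{and}\qquad0\le F_1^*\le F_0-\omega\ind_{E_-}.
\]
We combine this with \eqref{eq:tangent}, with the inequality $(F_1^*)^p\le F_0^{p-1}F_1^*$, and with \eqref{eq:weight}. Since $\E[F_0^p]\le N^B$, we get for all $z\in\R^n$
\begin{align*}
\E\big[(F_1-\langle z,G\rangle)_+^p\big]&\ge\big(1+\sqrt\delta N^{-B}\big)\,\E\big[F_0^p\big],\\
\E\big[(F_1^*)^p\big]&\le\big(1-\sqrt\delta N^{-B}\big)\,\E\big[F_0^p\big].
\end{align*}
On the other hand, Proposition \ref{prop:near}(a) gives $L_1\subset L+4\delta B_2^n\subset(1+4n\delta)L$. Passing from $L_1$ to $L$ therefore costs at most a factor $(1+4n\delta)^p$. Hence there is $A_p$ such that \eqref{eq:goal} holds when $0<\kappa\le N^{-A_p}$, in every dimension.

\subsection{Large values of $\kappa$.}
Assume that $\kappa\ge N^{-A_p}$. By \eqref{eq:gap}, there is a constant $B_0$, depending only on $p$, such that
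\begin{equation}\label{eq:gap2}
\E M(Z)-\E M_0\ge N^{-B_0},\qquad\E M_0-\E M^*(Z)\ge N^{-B_0}.
\end{equation}
This settles the case $p=1$, so let $p>1$. The next lemma removes the noise $g/\sqrt N$, up to an arbitrarily small power of $N$, by means of an increasing function.

\begin{lemma}\label{lem:deconv}
Let $q,A>0$. For $N$ large in terms of $q$ and $A$, there is a smooth function $\psi_q$ on $\R$ such that $\psi_q'(t)/(1+t_+)^{q-1}$ lies between two positive constants depending only on $q$, and such that for $x\ge0$,
\[
-N^{-A}(1+x)^q\le\E\,\psi_q\Big(x+\frac g{\sqrt N}\Big)-x^q\le N^{-A}(1+x)^q+\ind_{\{x<1\}}.
\]
\end{lemma}
\begin{proof}
Fix a smooth function $\phi$ with $\phi'>0$, which is affine on $(-\infty,0]$, at least $t^q$ on $[0,1]$, and equal to $t^q$ on $[1,\infty)$. For each $j\ge1$, the ratio $\phi^{(j)}/\phi'$ is bounded. Take an integer $k\ge A$ and set
\[
\phi_s=\sum_{j=0}^k\frac{(-s/2)^j}{j!}\,\phi^{(2j)},\quad\text{so that}\quad\partial_s\phi_s+\frac12\phi_s''=\frac{(-s/2)^k}{2\,k!}\,\phi^{(2k+2)}.
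\]
The function $\psi_q=\phi_{1/N}$ satisfies $\psi_q'=(1+O(1/N))\phi'$. Integrating the derivative of $s\mapsto\E\phi_s(x+\sqrt s\,g)$, we find that $\E\psi_q(x+g/\sqrt N)-\phi(x)=O(N^{-k-1}(1+x)^q)$.
\end{proof}

We use the lemma for $q\in\{p-1,p\}$, with $A=B_0+p+1$, and set $\varepsilon_N=N^{-B_0-1}$. From now on, $N$ is large in terms of $p$. By \eqref{eq:BL}, we have $\Pb(F<1)\le2\Pb(M(Z)<1)\le2\Phi(1)^N$. Hence
\begin{equation}\label{eq:approx}
\big\|\,\E[\psi_q(M(Z))\,|\,G]-F^q\,\big\|_2\le\varepsilon_N,
\end{equation}
and the same holds for $M_0$ and $F_0$. The lower bound of the lemma gives $\E[(F^*)^p]\le\E\psi_p(M^*(Z))+\varepsilon_N$. Since $\psi_p'\ge c$, it follows from \eqref{eq:BL} and \eqref{eq:gap2} that
\[
\E[F_0^p]-\E[(F^*)^p]\ge c\,\big(\E M_0-\E M^*(Z)\big)-2\varepsilon_N>0 .
\]
This is the second inequality of \eqref{eq:goal}.

For the first one, let $w=\E F=\E M(Z)$. Then $\E M_0\le w\le\sqrt N$, so that $w$ is large. As $F$ has variance at most $1$, the event
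\[
\{|F-w|\le w/4,\ \ |z|\le\langle z,G\rangle\le2|z|\}
\]
has probability at least $1/10$. On this event, $F$ and $F-\langle z,G\rangle$ belong to $[w/2,2w]$, where the second derivative of $x^p$ is at least $cw^{p-2}$. Using convexity on the complement, we get
\begin{equation}\label{eq:convex}
\begin{split}
\E\big[(F-\langle z,G\rangle)_+^p\big]&\ge\E[F^p]-p\,\langle z,\E[F^{p-1}G]\rangle+c\,w^{p-2}|z|^2\\
&\ge\E[F^p]-Cw^{2-p}\,|\E[F^{p-1}G]|^2 .
\end{split}
\end{equation}
For $y\in B_2^n$, the variable $M(Z+y)$ is a $1$-Lipschitz function of $Z$, with mean in $[w-1,w+1]$. By Gaussian concentration, $\|\psi_{p-1}'(M(Z+y))\|_2\le Cw^{p-2}$. By \eqref{eq:BL}, Lemma \ref{lem:landau} applies to $\psi_{p-1}\circ M$ with $a=\E\psi_{p-1}(M_0)$. Writing $\epsilon(\tau)=\Phi(\tau)^N-\Pb(M(Z)\le\tau)\ge0$, we obtain
\[
|\E[\psi_{p-1}(M(Z))\,G]|^2\le Cw^{p-2}\int\psi_{p-1}'(\tau)\,\epsilon(\tau)\,\dd\tau .
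\]
Together with \eqref{eq:approx} and \eqref{eq:convex}, this gives
\[
\E\big[(F-\langle z,G\rangle)_+^p\big]-\E[F_0^p]\ge\int\big(\psi_p'-C\psi_{p-1}'\big)\,\epsilon\,\dd\tau-2\varepsilon_N-C\sqrt N\,\varepsilon_N^2 .
\]
There is a number $\tau_0$, depending only on $p$, such that the factor in parentheses is at least $1$ on $[\tau_0,\infty)$. On $(-\infty,\tau_0]$, this factor is bounded by a constant depending only on $p$. By \eqref{eq:gap2}, the integral is therefore at least
\[
\int\epsilon\,\dd\tau-C\int_{-\infty}^{\tau_0}\Phi(\tau)^N\dd\tau\ge N^{-B_0}-C\,\Phi(\tau_0)^{N-1}.
\]
For large $N$, this exceeds the error terms, and \eqref{eq:goal} is proved.\qed

\subsection{Application}\label{sub:appl}
It is classical that $V_2(K)$ is proportional to the integral over the sphere of $(n-1)h_K^2-|\nabla_Sh_K|^2$, where $\nabla_S$ is the spherical gradient, see \cite{Groemer}. In Gaussian form, this reads
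\begin{equation}\label{eq:V2}
V_2(K)=\pi\,\E\big[h_K(G)^2-|\nabla h_K(G)|^2\big].
\end{equation}
The constant is found by taking a planar disc, since neither side depends on the ambient dimension. Applying \eqref{eq:V2} to $K-s(K)$ gives \eqref{eq:meaning}.

\begin{proof}[Proof of Corollary \ref{cor}]
Let $K$ be in L\"owner position, and let $L\subset K$ be given by John's theorem. The polytope $L$ is also in L\"owner position, and $|\nabla h_L|=1$ almost everywhere. By \eqref{eq:V2} and Theorem \ref{thm:moments},
\[
V_2(K)\ge V_2(L)=\pi\big(\E[h_L(G)^2]-1\big)\ge V_2(\Delta_n).
\]
Since $V_2$ is strictly increasing on convex bodies, equality forces $K=L$ to be a regular simplex. This proves (a).

The functional in (b) equals $\CC(K)+2\lambda\,\E h_K(G)+\lambda^2$. For $n\ge n_0(2)$, we apply Theorem \ref{thm:known} and Theorem \ref{thm:moments} with $p=2$. In L\"owner position we take $z=s(K)$, and in John position we use $\CC(K)\le\E[h_K(G)^2]$.

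For $n<n_0(2)$, the same argument works when $\kappa\le N^{-A_2}$, by \eqref{eq:tangent} and Section \ref{sub:small}. Otherwise, by \eqref{eq:gap}, the inequalities of Theorem \ref{thm:known} hold with a gap bounded below by an absolute constant. Since $0\le\CC(K)\le n^3$ in both positions, the conclusion holds when $\lambda$ exceeds an absolute constant.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ball} K. Ball. Volume ratios and a reverse isoperimetric inequality. \emph{J. London Math. Soc. (2)}, 44:351--359, 1991.
\bibitem{Barthe} F. Barthe. An extremal property of the mean width of the simplex. \emph{Math. Ann.}, 310:685--693, 1998.
\bibitem{BartheRBL} F. Barthe. On a reverse form of the Brascamp-Lieb inequality. \emph{Invent. Math.}, 134:335--361, 1998.
\bibitem{BFH} K. J. B\"or\"oczky, F. Fodor and D. Hug. Strengthened inequalities for the mean width and the $\ell$-norm. \emph{J. London Math. Soc. (2)}, 104:233--268, 2021.
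\bibitem{CLL} E. A. Carlen, E. H. Lieb and M. Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. \emph{J. Geom. Anal.}, 14:487--520, 2004.
\bibitem{Chevet} S. Chevet. Processus gaussiens et volumes mixtes. \emph{Z. Wahrsch. Verw. Gebiete}, 36:47--65, 1976.
\bibitem{Groemer} H. Groemer. \emph{Geometric Applications of Fourier Series and Spherical Harmonics}. Cambridge University Press, 1996.
\bibitem{GS} O. Gu\'edon and F. Souli. An extension of a theorem of Chevet. arXiv:2607.09311, 2026.
\bibitem{John} F. John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant}, pages 187--204. Interscience, 1948.
\bibitem{Lyons} R. Lyons. Determinantal probability measures. \emph{Publ. Math. Inst. Hautes \'Etudes Sci.}, 98:167--212, 2003.
\bibitem{Mulgund1} A. Mulgund. Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087, 2026.
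\bibitem{Mulgund2} A. Mulgund. Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452, 2026.
\bibitem{Paatur} C. Paatur. Linear stability and divisibility gaps for Gaussian maxima. arXiv:2610.14086, 2026.
\bibitem{Sampford} M. R. Sampford. Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.}, 24:130--132, 1953.
\bibitem{SS} G. Schechtman and M. Schmuckenschl\"ager. A concentration inequality for harmonic measures on the sphere. In \emph{Geometric Aspects of Functional Analysis}, Oper. Theory Adv. Appl. 77, pages 255--273. Birkh\"auser, 1995.
\bibitem{Schmuck} M. Schmuckenschl\"ager. An extremal property of the regular simplex. In \emph{Convex Geometric Analysis}, MSRI Publ. 34, pages 199--202. Cambridge University Press, 1999.
\end{thebibliography}

\end{document}
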